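# Two-sided Bounds on the Best Restricted Low-rank Approximation of a Random Matrix

Claude

*Autonomous unpublished manuscript*

## Notations

We write $|x|$ for the Euclidean norm, and $\|M\|$, $\|M\|_F$, $\|M\|_*$ for the spectral, Frobenius and nuclear norms. Matrices carry the trace inner product. The orthogonal projector onto a subspace $E$ is $P_E$, and $P^\perp=I-P$ for any orthogonal projector $P$. The letter $g$ denotes a standard Gaussian vector.

Sets of vectors are compact, convex and symmetric about the origin. Such a set $T$ is a *body* if it has nonempty interior. Its support function is $h_T(u)=\sup_{x\in T}\langle u,x\rangle$, its gauge is $\|\cdot\|_T$ and its polar is $T^\circ$. From the radius $\mathrm{rad}(T)=\sup_{x\in T}|x|$ and the Gaussian width $w(T)=\mathbb E\,h_T(g)$, we form

$$r_k(T)=\min_{\dim E\leqslant k}\mathrm{rad}(P_E^\perp T),\qquad w_k(T)=\min_{\dim E\leqslant k}w(P_E^\perp T).\tag{1}$$

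These are the Kolmogorov widths of $T$ and, up to a constant, the $\ell$-approximation numbers studied in [9]. Enlarging $E$ increases neither objective. Hence the sum of two minimizers is a subspace $E$ of dimension at most $2k$ with $\mathrm{rad}(P_E^\perp T)\leqslant r_k(T)$ and $w(P_E^\perp T)\leqslant w_k(T)$. We call it a *deflating subspace of order $k$* for $T$.

The K-convexity constant $K(T)$ of a body is the least $K$ such that, for every square-integrable function $f$ of a Gaussian vector, the matrix $M=\mathbb E[f(g)g^\top]$ satisfies

$$\mathbb E\|Mg\|_T^2\leqslant K^2\,\mathbb E\|f(g)\|_T^2.\tag{2}$$

It equals $1$ for ellipsoids, and Pisier proved that it is $O(\log 2d)$ for every body in $\mathbb R^d$. For the $\ell_p$ ball it is $O(\sqrt{\log 2d})$, and it is bounded in terms of $p$ alone when $1<p<\infty$. See [12].

A random matrix $W$ is *isotropic and $\kappa$-subgaussian* if, for every fixed $M$,

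$$\mathbb E\langle M,W\rangle^2=\|M\|_F^2,\qquad \mathbb E\,e^{\langle M,W\rangle}\leqslant e^{\kappa^2\|M\|_F^2/2}.$$

Its entries need not be independent. The property passes to $W^\top$, and to $WQ$ when $Q$ has orthonormal columns. The constants $c_0,c_1,c_2$, and those hidden in $\lesssim$ and $\asymp$, depend on $\kappa$ only. For Haar matrices they are universal.

## Problem statement

Given sets $\mathcal B\subset\mathbb R^n$ and $\mathcal C\subset\mathbb R^d$ and a matrix $A\in\mathbb R^{n\times d}$, we study

$$a_k(A)=\inf_{\mathrm{rank}\,L\leqslant k}\|A-L\|_{\mathcal B,\mathcal C},\qquad\text{where}\quad \|M\|_{\mathcal B,\mathcal C}=\sup_{y\in\mathcal B,\;x\in\mathcal C}|y^\top Mx|.\tag{3}$$

Every operator norm has this form. Convexity and symmetry cost no generality, because (3) is unchanged when a compact set is replaced by its symmetric convex hull. When $\mathcal B$ is the Euclidean ball,

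$$a_k(A)=\min_{\dim F\leqslant k}\ \sup_{x\in\mathcal C}|P_F^\perp Ax|=r_k(A\mathcal C).\tag{4}$$

**Example 1.** Suppose that we observe $y=Ax^*+\nu g$, with $x^*\in\mathcal C$ and $\nu>0$, and estimate $Ax^*$ by projecting $y$ onto a nonzero subspace. With $a_k$ as in (4), the smallest worst-case squared error of such an estimator is (see [6, 8])

$$\mathcal R(A)=\min_{k\geqslant1}\big(k\nu^2+a_k(A)^2\big).\tag{5}$$

$\square$

Let $\sigma_1\geqslant\sigma_2\geqslant\dots$ be the singular values of $A$, padded with zeros, and put $\tau_k^2=\sum_{j>k}\sigma_j^2$. Lacotte [8] considers one particular subspace in (4), the range of $AS$ for a Gaussian matrix $S$ with $2k+1$ columns. When the right singular vectors of $A$ are uniformly random and its rank is small relative to $d$, his Theorem 2 bounds the error by a multiple of

$$\frac{w(\mathcal C)+\sqrt k\,\mathrm{rad}(\mathcal C)}{\sqrt d}\Big(\sigma_{k+1}+\frac{\tau_k}{\sqrt k}\Big).\tag{6}$$

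This leaves open how small the error can be when the approximation is chosen with full knowledge of $A$ and $\mathcal C$. The Eckart–Young theorem does not answer this, since (3) is not unitarily invariant.

We obtain two-sided estimates of $a_k(A)$ for random $A$. In each of them, the ranks on the two sides differ by a constant factor.

- Theorem 1 covers isotropic subgaussian matrices with fixed left and right factors, in every operator norm. The two sides agree up to the K-convexity constants of the norms. This loss is at most logarithmic in the dimension, and it cannot be removed in general.
- Theorem 2 covers Euclidean error and uniformly random right singular vectors, which is the model of [8]. For every spectrum and every $\mathcal C$, the optimal error is described, with universal constants, by $(\sigma_{k+1}w_k(\mathcal C)+\tau_kr_k(\mathcal C))/\sqrt d$. A modified randomized range finder attains it.
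- Theorem 3 covers every spectrum and every operator norm when the left and right singular vectors are independent and uniformly random. It has the same K-convexity loss as Theorem 1.

For $k=0$ and Gaussian matrices, the answer is Chevet's inequality [2], and Theorem 1 extends that inequality to all ranks. For $k>0$, the earlier lower bounds that we know concern particular norms. They include Szarek's estimates for the spectral norm [13], approximate rank in the entrywise maximum norm [1], and the rigidity theorems of Malykhin and Ryutin [10, 11].

## Analysis

Throughout this section $k\geqslant1$, and

$$A=R_1WR_2,\qquad \mathcal B'=R_1^\top\mathcal B,\qquad \mathcal C'=R_2\,\mathcal C,\tag{7}$$

where $R_1,R_2$ are fixed and $W$ is isotropic and $\kappa$-subgaussian.

This includes $W=\sqrt d\,O$, with $O$ a Haar orthogonal $d\times d$ matrix. Isotropy follows from invariance. For subgaussianity we use the averaging argument of [14, 8]. A square standard Gaussian matrix factors as $O\Theta$, where $\Theta\succeq0$ is independent of $O$ and $\mathbb E\Theta=\gamma I$. Since $\mathbb E\,\mathrm{tr}\,\Theta^2=d^2$ and $\mathbb E\,\mathrm{tr}\,\Theta^4\leqslant3d^3$, Hölder's inequality gives $\gamma\geqslant\sqrt{d/3}$. Jensen's inequality gives $\mathbb E\,e^{\gamma\langle M,O\rangle}\leqslant e^{\|M\|_F^2/2}$, so we may take $\kappa=\sqrt3$.

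We use three classical facts [15, Sections 7.4, 8.6 and 8.7].

*Talagrand's comparison theorem.* For a compact symmetric family $\mathcal T$ of matrices, $\mathbb E\sup_{X\in\mathcal T}\langle X,W\rangle\lesssim w(\mathcal T)$. Moreover, with probability at least $1-2e^{-t^2}$,

$$\sup_{X\in\mathcal T}\langle X,W\rangle\lesssim w(\mathcal T)+t\,\mathrm{rad}(\mathcal T).\tag{8}$$

*Chevet's inequality.* For any sets $T_1,T_2$,

$$w\big(\{yx^\top:y\in T_1,\,x\in T_2\}\big)\lesssim w(T_1)\,\mathrm{rad}(T_2)+\mathrm{rad}(T_1)\,w(T_2).\tag{9}$$

*Sudakov's inequality.* For $N\geqslant1$, every set $T$ contains a Euclidean $\rho$-net of at most $e^N$ points, with $\rho\lesssim w(T)/\sqrt N$.

The upper bound is short. Let $F$ and $E$ be deflating subspaces of order $k$ for $\mathcal B'$ and $\mathcal C'$. The matrix

$$L_k=R_1\big(P_FW+P_F^\perp WP_E\big)R_2\tag{10}$$

has rank at most $4k$, and $A-L_k=R_1P_F^\perp WP_E^\perp R_2$. The first two facts give

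$$\mathbb E\|A-L_k\|_{\mathcal B,\mathcal C}\lesssim w_k(\mathcal B')\,r_k(\mathcal C')+r_k(\mathcal B')\,w_k(\mathcal C').\tag{11}$$

The lower bound has to hold against every low-rank matrix, however it depends on $W$. We begin by turning the two parameters in (1) into test objects. For $r_k$ we use the classical maximal-volume selection.

**Lemma 1.** *If $r_N(T)>0$, there are $y_1,\dots,y_N\in T$ and $b_1,\dots,b_N\in\mathbb R^N$ with $|b_i|\leqslant1/r_N(T)$, such that $Q=\sum_iy_ib_i^\top$ has orthonormal columns.*

*Proof.* Choose the $y_i\in T$ to maximize the volume of the parallelepiped that they span. This volume is positive. By maximality, $y_i$ is a point of $T$ farthest from the span of the others, so its distance $\delta_i$ to that span is at least $r_N(T)$.

Put $Y=[y_1,\dots,y_N]$, and let the columns of $Q$ be an orthonormal basis of its range. Then $Q=Y(Y^\dagger Q)$, and row $i$ of $Y^\dagger Q$ has norm $1/\delta_i$. $\square$

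For $w_k$ we add a nuclear-norm constraint to the duality between $\ell$-norms, which goes back to Figiel and Tomczak-Jaegermann [3]. The constraint forces the dual object to have large effective rank.

**Lemma 2.** *Let $\mathcal B$ be a body, and let $s\geqslant1$ be an integer with $w_{2s}(\mathcal B')>0$. There is a matrix $M$, of the same size as $R_1$, such that $\Sigma=M^\top R_1$ is symmetric positive semidefinite and*

$$\mathbb E\|Mg\|_{\mathcal B}\leqslant K(\mathcal B),\qquad \mathrm{tr}\,\Sigma\geqslant s\|\Sigma\|+\tfrac12w_{2s}(\mathcal B').\tag{12}$$

*Proof.* Put $\omega=\frac12w_{2s}(\mathcal B')$, and consider the norm $\ell(X)=(\mathbb E\,h_{\mathcal B}(Xg)^2)^{1/2}$.

If $\|Z\|_*\leqslant s$, then at most $2s$ singular values of $Z$ exceed $1/2$. By the min–max principle, at most $2s$ singular values of $I-Z$ are below $1/2$. Thus $(I-Z)(I-Z)^\top\succeq P/4$ for a projector $P$ of corank at most $2s$. The mean of a convex function of a centered Gaussian vector increases with the covariance, so

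$$\ell\big(R_1(I-Z)\big)\geqslant\tfrac12\,\mathbb E\,h_{\mathcal B}(R_1Pg)=\tfrac12\,w(P\mathcal B')\geqslant\omega.$$

We separate the convex set $\{R_1(I-Z):\|Z\|_*\leqslant s\}$ from the open $\ell$-ball of radius $\omega$. This gives a matrix $M$ with $\langle M,X\rangle\leqslant\ell(X)$ for all $X$, and with $\langle M,R_1(I-Z)\rangle\geqslant\omega$ for all such $Z$. Optimizing over $Z$ yields

$$\mathrm{tr}(M^\top R_1)\geqslant s\|M^\top R_1\|+\omega.$$

Now regard $X$ as the linear function $g\mapsto Xg$ in the $L_2$ space of functions with values in $(\mathbb R^n,h_{\mathcal B})$. By the Hahn–Banach theorem, there is $f$ with $\mathbb E\|f(g)\|_{\mathcal B}^2\leqslant1$ and $\langle M,X\rangle=\mathbb E\langle f(g),Xg\rangle$ for all $X$. Hence $M=\mathbb E[f(g)g^\top]$, and (2) gives the first inequality in (12).

Finally, write $M^\top R_1=O'\Sigma$ with $O'$ orthogonal and $\Sigma\succeq0$, and replace $M$ by $MO'$. This preserves the law of $Mg$ and the spectral norm of $M^\top R_1$, and it does not decrease the trace of $M^\top R_1$. $\square$

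The next lemma is the main step. Low-rank matrices are too numerous for a union bound, so we discretize the residual instead. Rounding $N$ residual vectors to a Sudakov net leaves at most $e^{N^2}$ possibilities. We then remove the rounded vectors by a projection on the left, and the low-rank matrix by a projection on the right.

**Lemma 3.** *There are integers $c_1,c_2\geqslant8$ with the following property. Let $N=c_1k$, let $G\in\mathbb R^{p\times N}$ be isotropic and $\kappa$-subgaussian, and let $\mathcal S\subset\mathbb R^p$ be a set. Let $\Sigma\succeq0$ be nonzero, with $\mathrm{tr}\,\Sigma\geqslant c_2N\|\Sigma\|$. Then, with probability $\gtrsim1$, every decomposition*

$$\Sigma G=L+\sum_{i=1}^Nz_iu_i^\top,\qquad \mathrm{rank}\,L\leqslant k,\quad z_i\in\mathcal S,\quad |u_i|\leqslant\alpha,\tag{13}$$

*satisfies $\alpha\,w(\mathcal S)\gtrsim\mathrm{tr}\,\Sigma$.*

*The probability is at least $1-10e^{-N}$ if $G=WQ$, where $Q$ is fixed with orthonormal columns, and $W$ is as in (7) and either has independent entries or equals $\sqrt d\,O$.*

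*Proof.* Let $\mathcal N\subset\mathcal S$ be a $\rho$-net with $|\mathcal N|\leqslant e^N$ and $\rho\sqrt N\lesssim w(\mathcal S)$. Let $\mathcal P$ be the family of projectors onto the spans of $N$-tuples from $\mathcal N$. It has at most $e^{N^2}$ members, each of rank at most $N$.

There is a constant $\beta\geqslant1$, depending on $\kappa$ but not on $c_1$ or $c_2$, such that the following hold together with probability at least $1-8e^{-N}$.

(i) $\|\Pi G\|_F\leqslant\beta N$ and $\|\Pi\Sigma G\|_F\leqslant\beta N\|\Sigma\|$ for all $\Pi\in\mathcal P$.

(ii) $|G^\top v|\leqslant\beta\,w(\mathcal S)$ for all $v\in2\mathcal S$ with $|v|\leqslant\rho$.

(iii) $\|\Sigma^{1/2}G\|^2\leqslant\beta\,\mathrm{tr}\,\Sigma$.

Indeed, for fixed $\Pi$, the first norm in (i) is a supremum of linear forms over a family of width at most $N$ and radius at most $1$. For the second norm, both bounds are multiplied by $\|\Sigma\|$. We apply (8) with $t^2=2N^2$ and take a union bound over $\mathcal P$. Statements (ii) and (iii) follow from (8) and (9) with $t^2=N$, using $\rho\sqrt N\lesssim w(\mathcal S)$ and $N\|\Sigma\|\leqslant\mathrm{tr}\,\Sigma$ respectively.

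We need one more event.

(iv) $\|\Sigma^{1/2}G\|_F^2\geqslant\frac12N\,\mathrm{tr}\,\Sigma$.

The left side has mean $N\,\mathrm{tr}\,\Sigma$. It is a sum of squares of linear forms in $G$, whose $L_4$ and $L_2$ norms are comparable. Its own $L_2$ norm is therefore comparable to its mean, and the Paley–Zygmund inequality gives (iv) with probability at least some $\eta(\kappa)>0$. We choose $c_1\geqslant8\beta$ so large that $8e^{-c_1}\leqslant\eta(\kappa)/2$.

In the two special cases, (iv) fails with probability at most $2\exp(-cN\,\mathrm{tr}\,\Sigma/\|\Sigma\|)$, where $c=c(\kappa)>0$. For independent entries, this is the Hanson–Wright inequality [15, Theorem 6.2.1] for the matrix $QQ^\top\otimes\Sigma$. For Haar matrices, it is concentration on $SO(d)$ [15, Theorem 5.2.7] for the $\sqrt{d\|\Sigma\|}$-Lipschitz function $O\mapsto\sqrt d\,\|\Sigma^{1/2}OQ\|_F$. Here the hypothesis on $\Sigma$ forces $N<d$, so restricting $O$ to $SO(d)$ does not change the law of $OQ$. We choose $c_2\geqslant\max(8\beta^2,1/c)$.

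Thus (i)–(iv) hold together with the stated probabilities. Assume that they do, and consider a decomposition (13).

Put $H=[u_1,\dots,u_N]$. Let $P$ project onto the vectors of $\ker L$ that are orthogonal to the $k$ leading left singular vectors of $H$. Since $\|H\|_F\leqslant\alpha\sqrt N$, we have

$$LP=0,\qquad \mathrm{rank}\,P^\perp\leqslant2k,\qquad \|PH\|\leqslant\alpha\sqrt{N/k}=\alpha\sqrt{c_1}.$$

Choose $\hat z_i\in\mathcal N$ within distance $\rho$ of $z_i$, and let $\Pi\in\mathcal P$ project onto their span. Put $v_i=z_i-\hat z_i$ and $\Delta=[v_1,\dots,v_N]$. Multiplying (13) by $\Pi^\perp$ on the left and by $P$ on the right gives

$$\Pi^\perp\Sigma GP=\Pi^\perp\Delta H^\top P.\tag{14}$$

We take the inner product of each side with $GP$. On the left, (i), (iii) and (iv) give

$$\begin{aligned}\langle\Pi^\perp\Sigma GP,GP\rangle&=\|\Sigma^{1/2}G\|_F^2-\|\Sigma^{1/2}GP^\perp\|_F^2-\langle\Pi\Sigma GP,\Pi GP\rangle\\&\geqslant\tfrac12N\,\mathrm{tr}\,\Sigma-2k\beta\,\mathrm{tr}\,\Sigma-\beta^2N^2\|\Sigma\|\\&\geqslant\tfrac18N\,\mathrm{tr}\,\Sigma.\end{aligned}$$

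On the right, (i) and (ii) give

$$\begin{aligned}\langle\Pi^\perp\Delta H^\top P,GP\rangle&=\sum_{i=1}^Nv_i^\top GPu_i-\langle\Delta H^\top P,\Pi GP\rangle\\&\leqslant N\beta\,w(\mathcal S)\,\alpha+\rho\sqrt N\cdot\alpha\sqrt{c_1}\cdot\beta N\\&\lesssim N\alpha\,w(\mathcal S).\end{aligned}$$

Comparing the two estimates proves the lemma. $\square$

We now assemble the lower bound. Set $N=c_1k$, $s=c_2N$ and $c_0=2c_1c_2$, so that $m=c_0k$ equals $2s$. Suppose that $\mathcal B$ is a body. We claim that, with the probabilities of Lemma 3,

$$a_k(A)\gtrsim\frac{w_m(\mathcal B')\,r_m(\mathcal C')}{K(\mathcal B)}.\tag{15}$$

We may assume that the right side is positive. Lemma 1 for $\mathcal C'$ provides points $x_i\in\mathcal C$ and a matrix $Q=\sum_iR_2x_ib_i^\top$ with orthonormal columns, where $|b_i|\leqslant1/r_m(\mathcal C')$. Lemma 2 provides $M$ and $\Sigma$. None of these objects depends on $W$. Put $G=WQ$ and $\mathcal S=M^\top\mathcal B^\circ$, so that

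$$w(\mathcal S)=\mathbb E\|Mg\|_{\mathcal B}\leqslant K(\mathcal B).$$

Take any $L$ of rank at most $k$ and any $\varepsilon>\|A-L\|_{\mathcal B,\mathcal C}$. Then $z_i=M^\top(A-L)x_i/\varepsilon$ belongs to $\mathcal S$, and

$$\Sigma G=\sum_iM^\top Ax_ib_i^\top=M^\top L\sum_ix_ib_i^\top+\sum_iz_i(\varepsilon b_i)^\top.$$

This is a decomposition (13) with $\alpha=\varepsilon/r_m(\mathcal C')$. Lemma 3 and (12) give $\varepsilon K(\mathcal B)/r_m(\mathcal C')\gtrsim w_m(\mathcal B')$, which proves (15). Applying (15) also to $A^\top$, we arrive at the first main result.

**Theorem 1.** *Let $A$, $\mathcal B'$ and $\mathcal C'$ be as in (7), where $W$ is isotropic and $\kappa$-subgaussian and $\mathcal B,\mathcal C$ are bodies. For every $k\geqslant1$, with $m=c_0k$,*

$$\mathbb E\,a_{4k}(A)\lesssim w_k(\mathcal B')\,r_k(\mathcal C')+r_k(\mathcal B')\,w_k(\mathcal C'),\tag{16}$$

$$\mathbb E\,a_k(A)\gtrsim\frac{w_m(\mathcal B')\,r_m(\mathcal C')}{K(\mathcal B)}+\frac{r_m(\mathcal B')\,w_m(\mathcal C')}{K(\mathcal C)}.\tag{17}$$

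*If $W$ has independent entries, or if $W=\sqrt d\,O$ with $O$ Haar, then $a_k(A)$ itself satisfies the lower bound (17) with probability at least $1-e^{-k}$.*

Write $K=\max(K(\mathcal B),K(\mathcal C))$. Inequalities (11) and (17) give

$$\mathbb E\|A-L_m\|_{\mathcal B,\mathcal C}\lesssim K\,\mathbb E\,a_k(A).$$

The matrix $L_m$ is a fixed linear function of $W$, built from $O(k)$ non-adaptive products with $W$ and $W^\top$. It is nevertheless within a factor $O(K)$ of the optimum of the nonconvex problem (3).

The parameters (1) are easy to evaluate for sets with many symmetries. Call $T$ *irreducible* if the group of orthogonal maps preserving $T$ has no proper nonzero invariant subspace. Examples are the $\ell_p$ balls, the Schatten balls, and the convex hull of the sparse unit vectors.

**Lemma 4.** *If $T\subset\mathbb R^d$ is irreducible and $m\leqslant d/2$, then $r_m(T)\geqslant\mathrm{rad}(T)/2$ and $w_m(T)\geqslant w(T)/2$.*

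*Proof.* The functions $X\mapsto\mathrm{rad}(XT)$ and $X\mapsto w(XT)$ are convex, and they are invariant under conjugation by the symmetry group of $T$. The average of the conjugates of $P_E^\perp$ is symmetric and commutes with the group, so it equals $(1-\dim E/d)I$. Jensen's inequality concludes. $\square$

Neither loss in (17) can be removed.

- *The factor $K$.* Let $A=O$, let both sets be the $\ell_1$ ball, and take $k=\lfloor d/(2c_0)\rfloor$ with $d$ large. By Lemma 4, the numerators in (17) have order $\sqrt{\log d/d}$. By Kashin's theorem [7], some $k$-dimensional subspace is within $\ell_\infty$ distance $O(d^{-1/2})$ of every unit vector. Approximating $O$ column by column gives $a_k(O)\lesssim d^{-1/2}$. So the loss $K\lesssim\sqrt{\log d}$ is attained.
- *The change of rank.* For a square Gaussian matrix in spectral norm, $a_{d-1}$ has order $d^{-1/2}$ [13], while the right side of (17) evaluated at $m=d-1$ has order $1$.

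## Euclidean error and random right singular vectors

Let $\mathcal B$ be the Euclidean ball, and let $A=A_0O$ with $A_0$ fixed and $O$ Haar. This is the model of [8], without any restriction on the rank. We show that the factor $K(\mathcal C)$ disappears here. Define

$$\Phi_k=\frac{\sigma_{k+1}\,w_k(\mathcal C)+\tau_k\,r_k(\mathcal C)}{\sqrt d}.\tag{18}$$

In (7) we take $R_1=A_0/\sqrt d$, $W=\sqrt d\,O$ and $R_2=I$. Then $\mathcal B'$ is an ellipsoid. The Eckart–Young theorem and the relation $\mathbb E|Xg|\asymp\|X\|_F$ give $r_k(\mathcal B')=\sigma_{k+1}/\sqrt d$ and $w_k(\mathcal B')\asymp\tau_k/\sqrt d$.

Put $j=c_0k$. Since $K(\mathcal B)=1$, inequality (15) shows that, with probability at least $1-10e^{-8k}$,

$$\tau_j\,r_j(\mathcal C)\lesssim\sqrt d\;a_k(A).\tag{19}$$

For the other term we use Gordon's inequalities [4] together with Gaussian concentration. They state that, for a standard Gaussian $G\in\mathbb R^{d\times N}$ and any set $T\subset\mathbb R^d$, with probability at least $1-2e^{-N}$,

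$$|h_T(Gu)-w(T)|\leqslant3\sqrt N\,\mathrm{rad}(T)\quad\text{for all unit vectors }u.\tag{20}$$

Put $m=3j$ and $N=j+k+1\leqslant m$. We may assume $\sigma_{m+1}>0$, as otherwise $\Phi_m=0$. Let $U_ND_NV_N^\top$ be the rank-$N$ truncated singular value decomposition of $A_0$. Let $\Theta$ be independent of $O$, and distributed as the positive polar factor of a $d\times N$ standard Gaussian matrix. Then $G=O^\top V_N\Theta$ is standard Gaussian.

Choose $E$ of dimension at most $j$ with $\mathrm{rad}(P_E^\perp\mathcal C)=r_j(\mathcal C)$. We work on the event that (20) holds for $P_E^\perp\mathcal C$ and for the Euclidean ball. In particular, $\|\Theta\|=\|G\|\leqslant4\sqrt d$. The vector $y(u)=U_ND_N^{-1}\Theta u$ then satisfies

$$A^\top y(u)=Gu,\qquad |y(u)|\leqslant4\sqrt d\,|u|/\sigma_{m+1}.$$

Let $L$ have rank at most $k$. The equations $L^\top y(u)=0$ and $P_EGu=0$ impose at most $k+j<N$ linear conditions, so they have a unit solution $u$. For this $u$,

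$$|y(u)|\,\|A-L\|_{\mathcal B,\mathcal C}\geqslant h_{\mathcal C}(Gu)=h_{P_E^\perp\mathcal C}(Gu)\geqslant w_j(\mathcal C)-3\sqrt N\,r_j(\mathcal C).$$

Moreover, $\tau_j^2\geqslant2j\sigma_{m+1}^2\geqslant\frac23N\sigma_{m+1}^2$. It follows that

$$\sigma_{m+1}\,w_j(\mathcal C)\leqslant4\sqrt d\;a_k(A)+4\tau_j\,r_j(\mathcal C).\tag{21}$$

Inequalities (19) and (21) give $a_k(A)\gtrsim\Phi_m$, with failure probability at most $14e^{-8k}$.

We next attain $\Phi_k$ without knowing the singular vectors. Let $k\geqslant2$ and $q=\lceil\log d\rceil$. Let $S_0\in\mathbb R^{d\times2k}$ be standard Gaussian and independent of $O$. Let the columns of $S_{\mathcal C}$ be a basis of a deflating subspace $E$ of order $k$ for $\mathcal C$. We use the test matrix

$$S=\big[\,S_0,\ \ (A^\top A)^qS_0,\ \ S_{\mathcal C}\,\big].\tag{22}$$

Write $P_{AS}$ for the projector onto the range of $AS$, and $P$ for the projector onto the range of its first two blocks. These blocks are $A_0OS_0$ and $(A_0A_0^\top)^qA_0OS_0$. The matrix $OS_0$ is standard Gaussian and independent of $O$, so $P$ is independent of $O$ as well.

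With $k$ oversampling columns, Theorem 10.5 and Corollary 10.10 of [5] give

$$\mathbb E\|P^\perp A_0\|_F\leqslant\sqrt3\,\tau_k,\qquad \mathbb E\|P^\perp A_0\|\leqslant\big(3+e\sqrt d\,\big)^{\frac1{2q+1}}\sigma_{k+1}\lesssim\sigma_{k+1}.$$

If $2k>\min(n,d)$, both residuals vanish almost surely. The range of $AS$ contains $AE$ and the range of $P$, so

$$|P_{AS}^\perp Ax|\leqslant|P^\perp A_0\,O\,P_E^\perp x|.$$

We condition on $P$ and apply Talagrand's comparison and (9) to $\sqrt d\,O$. The conditional mean of the supremum over $x\in\mathcal C$ is at most a constant times

$$\frac{\|P^\perp A_0\|\,w_k(\mathcal C)+\|P^\perp A_0\|_F\,r_k(\mathcal C)}{\sqrt d}.$$

Averaging over $P$ completes the proof of the second main result.

**Theorem 2.** *Let $A=A_0O$ with $O$ Haar, let $\mathcal C$ be any compact symmetric convex set, and measure the error in Euclidean norm. For every $k\geqslant1$, with probability at least $1-e^{-k}$,*

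$$\min_{\dim F\leqslant k}\ \sup_{x\in\mathcal C}|P_F^\perp Ax|\gtrsim\Phi_{3c_0k}.\tag{23}$$

*For every $k\geqslant2$, the test matrix (22) has at most $6k$ columns, $AS$ is formed with $O(k\log2d)$ products with $A$ and $A^\top$, and*

$$\mathbb E\sup_{x\in\mathcal C}|P_{AS}^\perp Ax|\lesssim\Phi_k.\tag{24}$$

*All constants are universal.*

The block $S_{\mathcal C}$ depends only on $\mathcal C$ and $k$. We make no claim about the cost of finding it for a general set.

In Example 1 the change of rank is absorbed by the constants, and we obtain

$$\mathbb E\sqrt{\mathcal R(A)}\asymp\min_{k\geqslant1}\big(\nu\sqrt k+\Phi_k\big).\tag{25}$$

The upper bound follows from (11). For the lower bound, call the right side $\lambda$, and let $k\geqslant0$ be the largest integer with $\nu\sqrt{3c_0k}\leqslant\lambda/2$. Every rank above $k$ has a variance term $\gtrsim\lambda^2$ in (5). If $k\geqslant1$, then $\Phi_{3c_0k}\geqslant\lambda/2$. By (23), with probability at least $1-1/e$, every rank up to $k$ then has a bias term $\gtrsim\lambda^2$.

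Theorem 2 also shows when (6) can be improved. If $\mathcal C$ is irreducible and $k\leqslant d/2$, Lemma 4 gives

$$\Phi_k\asymp\frac{\sigma_{k+1}w(\mathcal C)+\tau_k\,\mathrm{rad}(\mathcal C)}{\sqrt d}.$$

Since $\sqrt k\,\sigma_{k+1}\lesssim\tau_{\lfloor k/2\rfloor}$, the only superfluous term in (6) is $w(\mathcal C)\tau_k/\sqrt{kd}$. This term is harmless when $w(\mathcal C)\lesssim\sqrt k\,\mathrm{rad}(\mathcal C)$. In particular, for the $\ell_1$ ball and $k\geqslant\log d$, no method improves on (6) beyond constant factors in the error and the rank.

For anisotropic sets the gain can be any power of $k$. Take $n=d$, $\sigma_j=j^{-\alpha}$ with $\alpha>1/2$, and $\mathcal C=\{x:|x_j|\leqslant j^{-\beta}\}$ with $\beta>1$. Deleting the first $k$ coordinates gives $w_k(\mathcal C)\leqslant\sum_{j>k}j^{-\beta}$ and $r_k(\mathcal C)^2\leqslant\sum_{j>k}j^{-2\beta}$. Averaging over the vertices shows that the second bound is an equality. Hence, for $4\leqslant k\leqslant d/(6c_0)$, with constants depending on $\alpha$ and $\beta$,

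$$\mathbb E\,a_k(A)\asymp k^{1-\alpha-\beta}/\sqrt d.\tag{26}$$

In contrast, (6) has order $k^{1/2-\alpha}/\sqrt d$. The exact truncated singular value decomposition already makes an error of this larger order at the single point $x=e_1$.

## Random left and right singular vectors

Finally, let $A=UDV^\top$, where $D\in\mathbb R^{n\times d}$ is fixed and diagonal, and $U,V$ are independent Haar orthogonal matrices. Let $\mathcal B$ and $\mathcal C$ be arbitrary bodies, and define

$$\Gamma_k=\frac{\sigma_{k+1}\,w_k(\mathcal B)\,w_k(\mathcal C)+\tau_k\big(r_k(\mathcal B)\,w_k(\mathcal C)+w_k(\mathcal B)\,r_k(\mathcal C)\big)}{\sqrt{nd}}.\tag{27}$$

Let $A_k$ be the rank-$k$ truncated singular value decomposition, and write $A-A_k=UD_{>k}V^\top$. Take deflating subspaces $F$ and $E$ of order $k$ for $\mathcal B$ and $\mathcal C$. The matrix

$$\widehat A_k=A-P_F^\perp(A-A_k)P_E^\perp\tag{28}$$

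has rank at most $5k$.

Put $T=D_{>k}^\top U^\top P_F^\perp\mathcal B$. Conditionally on $U$, Talagrand's comparison and (9) bound the mean error of $\widehat A_k$ by a constant times

$$\frac{\mathrm{rad}(T)\,w_k(\mathcal C)+w(T)\,r_k(\mathcal C)}{\sqrt d}.$$

The same facts applied to $U$ give

$$\mathbb E\,\mathrm{rad}(T)\lesssim\frac{\sigma_{k+1}w_k(\mathcal B)+\tau_kr_k(\mathcal B)}{\sqrt n}.$$

The vector $UD_{>k}g$ is rotation invariant and has mean length at most $\tau_k$, so $\mathbb E\,w(T)\lesssim\tau_kw_k(\mathcal B)/\sqrt n$. Therefore the mean error is $\lesssim\Gamma_k$.

For the lower bound, put $j=c_0k$ and $m=3c_0j$. Condition on $U$ and apply (15) to $A^\top$. This gives

$$a_k(A)\gtrsim\frac{w_j(\mathcal C)\,r_j(D^\top U^\top\mathcal B)}{K(\mathcal C)\sqrt d}.$$

Theorem 2, for the matrix $D^\top U^\top$ and the set $\mathcal B$, gives

$$r_j(D^\top U^\top\mathcal B)\gtrsim\frac{\sigma_{m+1}w_m(\mathcal B)+\tau_mr_m(\mathcal B)}{\sqrt n}.$$

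Together these account for the first two terms of $\Gamma_m$. Exchanging the two sides accounts for the third. The total failure probability is at most $20e^{-8k}+2e^{-j}\leqslant e^{-k}$.

**Theorem 3.** *Let $A=UDV^\top$ with $U,V$ independent and Haar. Let $\mathcal B,\mathcal C$ be bodies, and put $K=\max(K(\mathcal B),K(\mathcal C))$. For every $k\geqslant1$, the matrix (28) has rank at most $5k$ and satisfies*

$$\mathbb E\|A-\widehat A_k\|_{\mathcal B,\mathcal C}\lesssim\Gamma_k.$$

*With $m=3c_0^2k$, and with probability at least $1-e^{-k}$,*

$$a_k(A)\gtrsim\Gamma_m/K.$$

*All constants are universal.*

When both bodies are irreducible, no deflation is needed, and

$$\mathbb E\|A-A_{2m}\|_{\mathcal B,\mathcal C}\lesssim K\;\mathbb E\,a_k(A).\tag{29}$$

Indeed, if $2m\geqslant\min(n,d)$, the left side vanishes. Otherwise, we repeat the upper bound with $E=F=\{0\}$, and Lemma 4 shows that the result is $\lesssim\Gamma_m$.

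Inequality (29) is an approximate Eckart–Young theorem for randomly oriented matrices with any spectrum. In expectation, the truncated singular value decomposition of rank $O(k)$ competes with the best rank-$k$ approximation in each $\ell_p\to\ell_q$ norm. The factor depends only on $p$ and $q$ when $1<p,q<\infty$. It is $O(\sqrt{\log(n+d)})$ at the endpoints, which include the entrywise maximum norm and, up to a constant, the cut norm.

The random orientation cannot be dropped. Let $\mathcal C$ be the cube, measure the error in Euclidean norm, and let $A$ be block diagonal with blocks $2I_t$ and $\mathbf 1^\top/\sqrt{d-t}$. Then $a_1(A)\leqslant2\sqrt t$, while $A_t$ has error $\sqrt{d-t}$.
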